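\documentclass[journal,onecolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite,algorithm}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\RWF}{RWF}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Grob}{\mathscr{G}^{\mathrm{rob}}}

\title{Worst-Case Uncertainty Thresholds for Uniqueness and Convergence in the Robust Rate-Maximization Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much channel uncertainty the robust rate-maximization game of Anandkumar, Anandkumar, Lambotharan and Chambers can tolerate. For $Q$ users with a common uncertainty bound $\epsilon$, their condition for uniqueness of the equilibrium and convergence of iterative waterfilling requires $\epsilon<1/(Q-1)$. We give a necessary and sufficient condition for the asynchronous algorithm to converge in all games with prescribed bounds on the nominal cross gains. For zero nominal cross gains it reads $\epsilon<1/\sqrt{Q-1}$. We then determine the worst-case uniqueness threshold, up to absolute constants, for every $Q$ and every bound $\eta<1$ on the spectral norms of the nominal cross-gain matrices. The worst case is over noise levels, power constraints and the number of frequencies. For $\eta\le Q^{-1/2}$, the threshold has order $(\ln Q)^{3/2}/(\sqrt{Q}\ln\ln Q)$. In large systems with weak nominal interference, uniqueness thus outlasts both the convergence of iterative waterfilling and the monotonicity of the waterfilling equations by an unbounded factor. We also give a synchronous distributed algorithm that converges in such systems up to a constant fraction of the threshold.
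\end{abstract}

\section{Introduction}\label{sec:intro}
When several links share a frequency-selective channel and each maximizes its own rate, the resulting power allocation is an equilibrium of a noncooperative game. A link's best response is to waterfill over the noise and interference that it sees. The equilibrium is useful to a designer if it is unique and if the links can reach it without a central controller.

In practice the cross gains are known only approximately. Anandkumar, Anandkumar, Lambotharan and Chambers \cite{AALC} let each link protect itself against all gain vectors in a Euclidean ball around the nominal one. Their main theorem is a sufficient condition for uniqueness of the robust-optimization equilibrium (RE) and for convergence of asynchronous iterative waterfilling. With $Q$ links, it admits only a common radius below $1/(Q-1)$, however weak the nominal interference is.

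This paper answers three questions: i) Exactly how much uncertainty can iterative waterfilling tolerate in the worst case? ii) Does the RE remain unique beyond that point, and how far? iii) Can the links still compute it there?

\subsection{Summary of Main Results}
First, given the uncertainty bounds and entrywise bounds on the nominal cross gains, we find a number $\lambda$ such that asynchronous iterative waterfilling converges in every game obeying these bounds if and only if $\lambda<1$ (Theorem~\ref{th:async}). For a common bound $\epsilon$ and a gain-bound matrix with equal row sums, this replaces the term $\epsilon(Q-1)$ of \cite{AALC} by $\epsilon\sqrt{Q-1}$.

Secondly, we prove a uniqueness condition that rests neither on contraction of the best response nor on monotonicity. Under the same condition, a synchronous algorithm that adjusts the water levels gradually converges to the RE (Theorem~\ref{th:unique}). The proof compares two equilibria using multipliers that depend on the \emph{rank} of each user's change of water level.

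Finally, our main result (Theorem~\ref{th:threshold}) determines the worst-case uniqueness threshold for a common bound $\epsilon$, up to absolute constants. It covers all $Q\ge2$ and all bounds $\eta\in[0,1)$ on the spectral norms of the nominal cross-gain matrices. For zero nominal cross gains the comparison is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}
Property & Limit on $\epsilon$\\ \hline
Sufficient condition of \cite{AALC} & $1/(Q-1)$\\
Iterative waterfilling converges in every game & exactly $1/\sqrt{Q-1}$\\
Waterfilling equations are monotone for some user weights & at most $2/\sqrt{Q-1}$\\
The RE is unique in every game & $\Theta\big((\ln Q)^{3/2}/(\sqrt Q\ln\ln Q)\big)$
\end{tabular}
\end{center}

\subsection{Related Work}
Iterative waterfilling for the nominal game is due to Yu, Ginis and Cioffi \cite{YGC}. Luo and Pang \cite{LP} recast the equilibrium equations as an affine variational inequality. Scutari, Palomar and Barbarossa \cite{SPB} used the interpretation of waterfilling as a projection to prove asynchronous convergence under a spectral radius condition. A general theory based on monotonicity is developed in \cite{SFPP}.

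The closest work is \cite{AALC}, which applies the robust games of Aghassi and Bertsimas \cite{AB} to this setting. The model, the best response and Algorithm~\ref{al:iwf} are taken from there. The sufficiency half of Theorem~\ref{th:async} follows the contraction argument of \cite{SPB,AALC}, but keeps a Euclidean norm that \cite{AALC} bounds by a sum. The resulting map has the form of the worst-case interference in robust power control \cite{Yang}, and we treat it by the monotone iteration familiar from \cite{Yates}.

Parsaeefard and Sharafat \cite{PS} study a different model, with relative errors in the interference plus noise. Their uniqueness condition contains the Euclidean norm of the vector of error bounds, so it operates on the scale $Q^{-1/2}$. For the present model, \cite[Theorem 3]{PSS} (we refer to the arXiv version) states that weak nominal interference gives uniqueness for every bounded uncertainty. This cannot hold as stated, since Theorem~\ref{th:threshold} produces several equilibria with zero nominal cross gains. We know of no earlier valid uniqueness guarantee for this game that allows $\epsilon\sqrt Q\to\infty$.

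Comparing the Lagrange multipliers of two equilibria is a classical device for routing games on parallel links \cite{ORS}. For congestion games, Harks \cite{Harks} turns a defect of a Jacobian into multiple equilibria; our Lemma~\ref{le:realize} has a similar purpose. Iterations for operators that are accretive in a non-Euclidean norm are studied in \cite{DJPB}. The norm that we need is of Lorentz type.

\subsection{Paper Outline}
Sections~\ref{sec:model} and~\ref{sec:game} recall the model and the game. Section~\ref{sec:RE} gives the conditions for uniqueness and convergence. Section~\ref{sec:threshold} determines the uniqueness threshold, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{System Model and Preliminaries}\label{sec:model}
\subsubsection*{Notations used}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\rho(\cdot)$ for the spectral radius. Vector inequalities are entrywise, and $\mb 1$ is the all-ones vector. The vector $\mb x_{-q}$ is $\mb x$ with entry $q$ removed. We put $x^{\pm}=\max\{\pm x,0\}$, and $[x]_a^b$ is the point of $[a,b]$ nearest to $x$. ``Between'' includes the endpoints, in either order.

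There are $Q\ge2$ users, forming the set $\Omega=\{1,\dots,Q\}$, and $N$ frequency bins. User $q$ chooses a power vector in
\[
\mathcal P_q=\Big\{\mb p_q\in\R^N:\ 0\le p_q(k)\le p_q^{\max}(k),\ \ \sum_kp_q(k)=P_q\Big\},
\]
where the masks are finite and $0<P_q<\sum_kp_q^{\max}(k)$. The powers of all users in bin $k$ form the vector $\mb p(k)\in\R_+^Q$.

After division by the direct gain, receiver $q$ has noise level $\sigma_q^2(k)>0$ and nominal cross gain $F_{rq}(k)\ge0$ from transmitter $r\ne q$. The matrix $\mb F(k)$ has zero diagonal and $[\mb F(k)]_{qr}=F_{rq}(k)$. In each bin, the true vector of cross gains at receiver $q$ lies within Euclidean distance $\epsilon_q\ge0$ of the nominal one. We write $\bs\epsilon=(\epsilon_q)_{q\in\Omega}$.

\section{Robust Rate-Maximization Game Formulation}\label{sec:game}
If the powers in bin $k$ are $\mb x\in\R_+^Q$, the largest possible noise plus interference at receiver $q$ is
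\begin{equation}\label{eq:Phi}
\Phi_q(k;\mb x)=\sigma_q^2(k)+[\mb F(k)\mb x]_q+\epsilon_q\|\mb x_{-q}\|.
\end{equation}
In the game $\Grob$, user $q$ maximizes $\sum_k\ln\big(1+p_q(k)/\Phi_q(k;\mb p(k))\big)$ over $\mathcal P_q$. By \cite[Lemma 1]{AALC}, the unique best response is
\begin{equation}\label{eq:RWF}
[\RWF_q(\mb p_{-q})]_k=\big[\mu_q-\Phi_q(k;\mb p(k))\big]_0^{p_q^{\max}(k)},
\end{equation}
where the water level $\mu_q$ makes the entries sum to $P_q$. Equivalently, it is the Euclidean projection of $(-\Phi_q(k;\mb p(k)))_k$ onto $\mathcal P_q$.

\section{Robust-Optimization Equilibrium}\label{sec:RE}
An RE is a feasible profile in which every user plays a best response. Thus a feasible $\mb p$ is an RE if and only if there is $\bs\mu\in\R^Q$ with
\begin{equation}\label{eq:RE}
p_q(k)=\big[\mu_q-\Phi_q(k;\mb p(k))\big]_0^{p_q^{\max}(k)}\qquad\text{for all }q,k.
\end{equation}
An RE always exists, because the game is concave \cite{Rosen,AALC}.

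\subsection{Convergence of Iterative Waterfilling}
A schedule for Algorithm~\ref{al:iwf} is \emph{admissible} if every user updates infinitely often and $\tau_r^q(n)\to\infty$ for all $q\neq r$.

\begin{algorithm}[h]
\caption{Robust Iterative Waterfilling \cite{AALC}}\label{al:iwf}
Start from any feasible profile. At time $n$, every user $q$ scheduled for an update sets
\[
\mb p_q^{(n+1)}=\RWF_q\big((\mb p_r^{(\tau_r^q(n))})_{r\ne q}\big),
\]
where $\tau_r^q(n)\le n$ is the date of its information about user $r$. The other users keep their powers.
\end{algorithm}

Let $\mathcal D_q$ be any set of bins containing the support of every best response of user $q$; the set of all bins will do. A \emph{gain bound} for the game is a matrix $\mb S\in\R_+^{Q\times Q}$ with zero diagonal such that $F_{rq}(k)\le[\mb S]_{qr}$ for all $r\neq q$ and $k\in\mathcal D_q\cap\mathcal D_r$. The matrix $\mb S^{max}$ of \cite{AALC} is a gain bound. Define
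\begin{equation}\label{eq:T}
T_q(\mb x)=[\mb S\mb x]_q+\epsilon_q\|\mb x_{-q}\|,\qquad
\lambda(\mb S,\bs\epsilon)=\inf_{\mb x>\mb0}\ \max_q\frac{T_q(\mb x)}{x_q}.
\end{equation}

\begin{thrm}\label{th:async}
Fix $\mb S$ and $\bs\epsilon$.
\begin{itemize}
\item[(a)] If $\lambda(\mb S,\bs\epsilon)<1$, then every game with gain bound $\mb S$ and uncertainty bounds $\bs\epsilon$ has a unique RE. Algorithm~\ref{al:iwf} converges to it from every feasible start under every admissible schedule.
\item[(b)] If $\lambda(\mb S,\bs\epsilon)\ge1$, then there is such a game, with three bins, in which simultaneous updates have an orbit of period two.
\end{itemize}
\end{thrm}
\begin{proof}
See Appendix~\ref{ap:async}.
\end{proof}

By homogeneity, $\lambda<1$ means that the second-order cone constraints $\mb x\ge\mb0$, $\mb T(\mb x)+\mb1\le\mb x$ are feasible. Let $\mb E$ have zero diagonal and $[\mb E]_{qr}=\epsilon_q$ for $r\ne q$.

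\begin{corr}\label{co:equal}
We have $\lambda(\mb S,\bs\epsilon)\le\rho(\mb S+\mb E)$. If all $\epsilon_q$ equal $\epsilon$, then
\[
\lambda(\mb S,\bs\epsilon)\le\max_q\,[\mb S\mb1]_q+\epsilon\sqrt{Q-1},
\]
with equality when the row sums of $\mb S$ are equal.
\end{corr}
\begin{proof}
For the first claim, use $\mb T(\mb x)\le(\mb S+\mb E)\mb x$ and the Collatz--Wielandt formula. For the second, take $\mb x=\mb1$. If $x_q$ is the least entry of $\mb x>\mb0$, then $T_q(\mb x)\ge x_qT_q(\mb1)$, which gives the case of equality.
\end{proof}

\begin{Remark}
The contraction lemma of \cite{AALC} establishes the sufficient condition $\rho(\mb S+\mb E)<1$. Theorem 1 there is printed with the condition $\rho(\mb S)+\rho(\mb E)<1$, which is not sufficient in general. Take $Q=N=2$, equal noise levels, slack masks, and
\[
\epsilon_1=\epsilon_2=\tfrac14,\quad F_{21}(k)=4,\quad F_{12}(k)=0,\quad P_1=4,\quad P_2=1.
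\]
Then $\rho(\mb S)+\rho(\mb E)=1/4$. If the users occupy different bins, they see worst-case interference $17/4\ge P_1$ and $1\ge P_2$ in each other's bin. Both such assignments are therefore equilibria.
\end{Remark}

\subsection{Uniqueness Beyond Contraction}
The equations \eqref{eq:RE} form a variational inequality whose operator in bin $k$ is $\mb x\mapsto\mb x+\bs\Phi(k;\mb x)$. The standard monotonicity argument \cite{Rosen,LP} gains a constant factor over Corollary~\ref{co:equal} for weak interference and $Q\ge3$.

\begin{prop}\label{pr:mono}
The RE is unique if, for every $k$, the least eigenvalue of $\mb I+\frac12(\mb F(k)+\mb F(k)^T)$ exceeds $\|\bs\epsilon\|/\sqrt2$.
\end{prop}
\begin{proof}
See Appendix~\ref{ap:mono}.
\end{proof}

This route cannot gain more than a constant factor. For $\mb F(k)=\mb0$ and a common bound $\epsilon>2/\sqrt{Q-1}$, no positive weighting of the users makes the operator monotone on $\R_+^Q$ (Remark~\ref{re:nonmono}). The next theorem passes this barrier.

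Assume that all $\epsilon_q$ are positive. Put $\epsilon=\max_q\epsilon_q$, $\theta_q=\epsilon_q/\epsilon$ and $\bs\Theta=\Diag(\theta_1,\dots,\theta_Q)$. Let
\begin{equation}\label{eq:par}
\eta\ge\max_k\|\bs\Theta^{-1}\mb F(k)\|,\qquad\kappa=\epsilon\sqrt Q,\qquad\delta=\eta+\sqrt2\,\epsilon.
\end{equation}

\begin{algorithm}[h]
\caption{Robust Water-Level Adjustment}\label{al:level}
Choose steps $\gamma_n>0$ with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Start from any powers within the masks, any $\bs\mu^{(0)}\in\R^Q$ and any real numbers $t^{(0)}(k)$. For $n=0,1,\dots$ and all $q,k$, set
\begin{align*}
p_q^{(n+1)}(k)&=\Big[\mu_q^{(n)}-\Phi_q(k;\mb p^{(n)}(k))-\epsilon_q\big(t^{(n)}(k)-\|\mb p^{(n)}(k)\|\big)\Big]_0^{p_q^{\max}(k)},\\
t^{(n+1)}(k)&=\frac{\kappa\,t^{(n)}(k)+\|\mb p^{(n+1)}(k)\|}{1+\kappa},\\
\mu_q^{(n+1)}&=\mu_q^{(n)}+\gamma_n\theta_q\Big(P_q-\sum_kp_q^{(n)}(k)\Big).
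\end{align*}
\end{algorithm}

\begin{thrm}\label{th:unique}
Suppose that all $\epsilon_q$ are positive and that there are real numbers $\alpha,\beta\ge1$ with
\begin{equation}\label{eq:cond}
2\kappa^2\le\alpha^2\beta,\qquad
4\delta\,\ee^{\beta}(2+2\kappa)^{\alpha+2}\big(1+2\delta\sqrt Q\big)^{\alpha-1}\le1.
\end{equation}
Then $\Grob$ has a unique RE, and the powers generated by Algorithm~\ref{al:level} converge to it from every start.
\end{thrm}
\begin{proof}
See Appendices~\ref{ap:rank} and~\ref{ap:unique}.
\end{proof}

As in \cite{AALC}, the power vectors are public, so each user can maintain the numbers $t(k)$ itself. It needs only its own channel data and the constants $Q$ and $\epsilon$. Unlike Algorithm~\ref{al:iwf}, Algorithm~\ref{al:level} is synchronous and is guaranteed to meet the total power constraints only in the limit.

\section{Uniqueness Threshold -- Equal Uncertainty Bounds}\label{sec:threshold}
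For $Q\ge2$ and $0\le\eta<1$, let $\epsilon^*(Q,\eta)$ be the infimum of those $\epsilon$ for which some game with $Q$ users, common uncertainty bound $\epsilon$ and $\max_k\|\mb F(k)\|\le\eta$ has more than one RE. The number of bins, the noise levels, the budgets and the masks are unrestricted. Define
\begin{equation}\label{eq:Psi}
\xi=\max\{\eta,Q^{-1/2}\},\quad\Lambda=1+\ln\frac1\xi,\quad D=1+\ln\big(\Lambda\xi\sqrt Q\big),\quad
\Psi=\sqrt\Lambda\,\max\Big\{1,\frac\Lambda D\Big\}.
\end{equation}
Note that $\Lambda,D\ge1$ and $1\le\Psi\le\Lambda^{3/2}$.

\begin{thrm}\label{th:threshold}
There is an absolute constant $C$ such that, for all $Q\ge2$ and $0\le\eta<1$,
\begin{equation}\label{eq:main}
\frac{1}{600}\,\frac{(1-\eta)\Psi}{\sqrt Q}\ \le\ \epsilon^*(Q,\eta)\ \le\ C\,\frac{(1-\eta)\Psi}{\sqrt Q}.
\end{equation}
The upper bound is witnessed by games whose masks never bind. Moreover, if $\Lambda\ge70$ and $0<\epsilon\le\Psi/(46\sqrt Q)$, then \eqref{eq:cond} can be satisfied, so Algorithm~\ref{al:level} converges in every game with common bound $\epsilon$ and $\max_k\|\mb F(k)\|\le\eta$.
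\end{thrm}
\begin{proof}
See Appendices~\ref{ap:realize} and~\ref{ap:threshold}.
\end{proof}

\begin{corr}\label{co:regimes}
As $Q\to\infty$,
\[
\epsilon^*(Q,\eta)=
\begin{cases}
\Theta\Big(\dfrac{(\ln Q)^{3/2}}{\sqrt Q\,\ln\ln Q}\Big)&\text{if }0\le\eta\le Q^{-1/2},\\[2.5mm]
\Theta\big(\sqrt{(\ln Q)/Q}\big)&\text{if }\eta=Q^{-a}\text{ with }a\in(0,\frac12)\text{ fixed},\\[1mm]
\Theta\big(1/\sqrt Q\big)&\text{if }\eta\in(0,1)\text{ is fixed}.
\end{cases}
\]
\end{corr}
\begin{proof}
In the first case $\Lambda=1+\frac12\ln Q$ and $D=1+\ln\Lambda$. In the second, both $\Lambda$ and $D$ have order $\ln Q$. In the third, $\Lambda$ is bounded.
\end{proof}

The logarithms can be understood as follows. Up to a small remainder, all users in a bin see the same penalty $\epsilon\|\mb p(k)\|$. Through this common term, a group of users whose water level rises can displace a group whose level rises less, but not conversely. A second equilibrium needs a closed cycle of displacements, and only the weak remainder can close it. A chain of about $\Lambda$ groups is needed to amplify the effect sufficiently.

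\begin{Remark}
The constants have not been optimized. Theorem~\ref{th:unique} overtakes Proposition~\ref{pr:mono} only for very large $Q$. For systems of moderate size, Theorem~\ref{th:async} and Proposition~\ref{pr:mono} are the conditions to use.
\end{Remark}

\section{Conclusions}\label{sec:concl}
We have found the exact worst-case condition for convergence of robust iterative waterfilling under entrywise gain bounds. For a common uncertainty bound, we have also found the order of the worst-case uniqueness threshold under a spectral norm bound on the nominal gains. For weak nominal interference, the two thresholds differ by a factor that grows with the number of users, and adjusting the water levels gradually recovers the order of the larger one. The leading constant in \eqref{eq:main}, the threshold for a fixed number of bins, and asynchronous computation beyond Theorem~\ref{th:async} remain open.

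\appendix
\subsection{Proof of Theorem~\ref{th:async}}\label{ap:async}
The map $\mb T$ is continuous, order preserving and positively homogeneous on $\R_+^Q$.

\subsubsection*{Part (a)}
Choose $\mb x>\mb0$ and $c\in(0,1)$ with $\mb T(\mb x)\le c\mb x$. Let $\mathcal P_q'$ consist of the vectors of $\mathcal P_q$ supported in $\mathcal D_q$. The best response lies in $\mathcal P_q'$. It is therefore also the projection of $(-\Phi_q(k;\mb p(k)))_k$ onto $\mathcal P_q'$, which involves only the coordinates in $\mathcal D_q$.

Take $\mb p,\tilde{\mb p}\in\prod_q\mathcal P_q'$ and put $d_r=\|\mb p_r-\tilde{\mb p}_r\|$. The reverse triangle inequality gives
\[
\sum_k\big(\|\mb p(k)_{-q}\|-\|\tilde{\mb p}(k)_{-q}\|\big)^2\le\sum_{r\ne q}d_r^2.
\]
Projections are nonexpansive, so
\begin{equation}\label{eq:contr}
\|\RWF_q(\mb p_{-q})-\RWF_q(\tilde{\mb p}_{-q})\|\le T_q(\mb d)\le c\,x_q\max_r\frac{d_r}{x_r}.
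\end{equation}
Every RE lies in $\prod_q\mathcal P_q'$, so the RE $\mb p^*$ is unique.

Under an admissible schedule, after some time all current and delayed vectors in use lie in the sets $\mathcal P_q'$. Suppose that from some time on they all satisfy $\|\mb p_r-\mb p_r^*\|\le Kx_r$; this holds for some $K$ by compactness. Wait until every user has updated again and all older information has expired. By \eqref{eq:contr}, the same bound then holds with $cK$ in place of $K$. Induction gives convergence.

\subsubsection*{Part (b)}
The sequence $\mb x^{(0)}=\mb0$, $\mb x^{(n+1)}=\mb1+\mb T(\mb x^{(n)})$ is nondecreasing. If it were bounded, its limit would satisfy $\mb x=\mb1+\mb T(\mb x)$, giving $\lambda<1$. Hence $\|\mb x^{(n)}\|\to\infty$. Divide $\mb x^{(n)}\le\mb1+\mb T(\mb x^{(n)})$ by $\|\mb x^{(n)}\|$ and pass to a convergent subsequence. This yields $\mb v\ge\mb0$, $\mb v\ne\mb0$, with $\mb T(\mb v)\ge\mb v$.

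Take three bins with $\mb F(k)=\mb S$, and masks larger than the budgets. A user with $v_q>0$ has budget $v_q$ and noise levels $(1,1,K)$. A user with $v_q=0$ has budget $1$ and noise levels $(K,K,1)$. For $K$ large, no best response uses a bin with noise level $K$.

Start with all users of the first kind in bin 1 and the others in bin 3. A user of the first kind sees the level $1+T_q(\mb v)\ge1+v_q$ in bin 1 and the level $1$ in bin 2. It therefore moves all of its power to bin 2. By symmetry, all these users return to bin 1 at the next step. \qed

\subsection{Proof of Proposition~\ref{pr:mono}}\label{ap:mono}
Let $\mb p,\tilde{\mb p}$ be equilibria. Put $\mb w(k)=\mb p(k)-\tilde{\mb p}(k)$ and $g_q(k)=\|\mb p(k)_{-q}\|-\|\tilde{\mb p}(k)_{-q}\|$. Adding the variational inequalities that characterize the projections gives
\begin{equation}\label{eq:VI}
\sum_k\Big(\mb w(k)^T(\mb I+\mb F(k))\mb w(k)+\sum_q\epsilon_qw_q(k)g_q(k)\Big)\le0.
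\end{equation}
Fix $k$ and omit it. Since powers are nonnegative, $-\|\mb w^-\|\le g_q\le\|\mb w^+\|$. Let $A=\{q:w_q>0\}$. By the Cauchy--Schwarz inequality,
\[
\sum_q\epsilon_qw_qg_q\ge-\big(\|\bs\epsilon_A\|+\|\bs\epsilon_{\Omega\setminus A}\|\big)\|\mb w^+\|\|\mb w^-\|\ge-\frac{\|\bs\epsilon\|}{\sqrt2}\|\mb w\|^2.
\]
Thus every bin with $\mb w(k)\ne\mb0$ contributes a positive term to \eqref{eq:VI}, and so $\mb p=\tilde{\mb p}$. \qed

\subsection{A Rank-Weighted Inequality}\label{ap:rank}
We first separate the part of the penalty that is common to all users.

\begin{lemma}\label{le:split}
With the notation \eqref{eq:par},
\[
\Phi_q(k;\mb x)=\sigma_q^2(k)+\theta_q\big(\epsilon\|\mb x\|+[\mb h_k(\mb x)]_q\big),
\]
where $\mb h_k:\R_+^Q\to\R^Q$ is $\delta$-Lipschitz in the Euclidean norm.
\end{lemma}
\begin{proof}
We have $\mb h_k(\mb x)=\bs\Theta^{-1}\mb F(k)\mb x-\epsilon\mb R(\mb x)$, where $R_q(\mb x)=\|\mb x\|-\|\mb x_{-q}\|$. For $\mb x>\mb0$, put $\mb u=\mb x/\|\mb x\|$ and $c_q=(1-u_q^2)^{1/2}\in(0,1)$. Then $\partial_qR_q=u_q$, and $\partial_rR_q=u_r(1-1/c_q)$ for $r\ne q$. Hence
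\[
\|\nabla R_q\|^2=u_q^2+(1-c_q)^2=2(1-c_q)\le2u_q^2.
\]
The Jacobian of $\mb R$ thus has Frobenius norm at most $\sqrt2$. So $\mb R$ is $\sqrt2$-Lipschitz on the open orthant and, by continuity, on its closure.
\end{proof}

For $\mb x,\tilde{\mb x}\in\R_+^Q$ we shall also use the identity
\begin{equation}\label{eq:u}
\|\mb x\|-\|\tilde{\mb x}\|=\mb u^T(\mb x-\tilde{\mb x})\quad\text{for some }\mb u\ge\mb0,\ \|\mb u\|\le1.
\end{equation}
Take $\mb u=(\mb x+\tilde{\mb x})/(\|\mb x\|+\|\tilde{\mb x}\|)$, or $\mb u=\mb0$ if both vectors vanish.

Let $\omega_j=\ee^{\beta(j-1)/Q}$. For each $\mb z\in\R^Q$, fix a permutation $\pi$ with $|z_{\pi(1)}|\le\dots\le|z_{\pi(Q)}|$, and define $\mb y(\mb z)$ by
\begin{equation}\label{eq:y}
y_{\pi(j)}=\omega_j\,|z_{\pi(j)}|^\alpha\sgn z_{\pi(j)}.
\end{equation}
The point of the next lemma is that the same multipliers $\mb y(\mb z)$ serve all bins.

\begin{lemma}\label{le:key}
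Assume \eqref{eq:cond}. Let $\mb x$ and $\tilde{\mb x}$ solve the equations \eqref{eq:RE} of one bin $k$ for water levels $\bs\mu$ and $\tilde{\bs\mu}$ respectively. Put $\mb z=\bs\Theta^{-1}(\bs\mu-\tilde{\bs\mu})$ and $H=2+2\kappa$. Then
\[
\mb y(\mb z)^T(\mb x-\tilde{\mb x})\ge c_0\|\mb x-\tilde{\mb x}\|^{\alpha+1},\qquad c_0=\tfrac14Q^{(1-\alpha)/2}H^{-\alpha-1}.
\]
\end{lemma}
\begin{proof}
Relabel the users so that $\pi$ is the identity. Put
\[
\mb w=\mb x-\tilde{\mb x},\quad W=\|\mb w\|,\quad s=\epsilon(\|\mb x\|-\|\tilde{\mb x}\|)=\epsilon\,\mb u^T\mb w,\quad\mb g=\mb h_k(\mb x)-\mb h_k(\tilde{\mb x}),
\]
with $\mb u$ from \eqref{eq:u}. Exchanging the two solutions changes the signs of $\mb z,\mb y,\mb w,s,\mb g$, so we may assume $s\ge0$. Then $s\le\epsilon W\le\delta W$ and $\|\mb g\|\le\delta W$. Also, \eqref{eq:cond} implies $\delta H\le1$.

Clipping is nondecreasing and $1$-Lipschitz, and $0<\theta_q\le1$. Therefore, by Lemma~\ref{le:split},
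\begin{equation}\label{eq:between}
w_q\text{ lies between }0\text{ and }z_q-s-g_q.
\end{equation}
Let $v_q$ be the point between $0$ and $z_q-s$ that is nearest to $w_q$, and put $\mb r=\mb w-\mb v$. Then $r_q$ lies between $0$ and $w_q$, and \eqref{eq:between} gives $|r_q|\le|g_q|$. Since $\mb u\ge\mb0$,
\begin{equation}\label{eq:s}
s\le\epsilon\big(\|\mb v^+\|+\delta W\big).
\end{equation}
Write $\Pi_\pm=\sum_q(y_qv_q)^\pm$, so that $\mb y^T\mb w=\Pi_+-\Pi_-+\mb y^T\mb r$.

\emph{Step 1: the positive terms.}
Put $a_q=v_q$ if $v_q\ge0$, and $a_q=(|v_q|-s)^+$ otherwise. If $v_q>0$, then $z_q\ge s+v_q\ge a_q$. If $v_q<-s$, then $z_q\le s+v_q=-a_q$. Hence $y_qv_q\ge a_q^{\alpha+1}$ whenever $a_q>0$.

We have $|v_q|\le a_q+s$ and $\mb v^+\le\mb a$. With \eqref{eq:s}, this gives
\[
W\le\|\mb a\|+s\sqrt Q+\delta W\le(1+\kappa)(\|\mb a\|+\delta W)\le\tfrac12H\|\mb a\|+\tfrac12W.
\]
Thus $W\le H\|\mb a\|$. By the power mean inequality,
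\begin{equation}\label{eq:step1}
\Pi_+\ge\sum_qa_q^{\alpha+1}\ge Q^{(1-\alpha)/2}\|\mb a\|^{\alpha+1}\ge4c_0W^{\alpha+1}.
\end{equation}

\emph{Step 2: the negative terms.}
If $y_qv_q<0$, then $0<z_q<s$ and $|v_q|\le s-z_q$. In particular, $\Pi_-=0$ when $s=0$, and then \eqref{eq:step2} below is trivial. Let $s>0$. Let $j$ be the number of users with $|z_q|\le s$, and put $\omega_*=\ee^{\beta j/Q}\le\ee^\beta$. Then
\[
\sum_{q\le j}\omega_q\le\int_0^j\ee^{\beta t/Q}\,dt\le\frac{Q\omega_*}{\beta},\qquad
\max_{0\le t\le s}t^\alpha(s-t)=\frac{s^{\alpha+1}}{(\alpha+1)(1+1/\alpha)^{\alpha}}\le\frac{s^{\alpha+1}}{2\alpha}.
\]
Hence $\Pi_-\le\omega_*Qs^{\alpha+1}/(2\alpha\beta)$.

On the other hand, $v_q>0$ implies $z_q\ge s+v_q>s$. For such users $q>j$, so $\omega_q\ge\omega_*$, and $z_q^\alpha\ge\alpha s^{\alpha-1}v_q$ by convexity. Therefore
\[
\Pi_+\ge\omega_*\alpha s^{\alpha-1}\|\mb v^+\|^2.
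\]
By \eqref{eq:s}, $Qs^2\le2\kappa^2(\|\mb v^+\|^2+\delta^2W^2)$. Using the first inequality of \eqref{eq:cond} and $\alpha\beta\ge1$, we obtain
\begin{equation}\label{eq:step2}
\Pi_-\le\frac{\kappa^2\omega_*s^{\alpha-1}}{\alpha\beta}\big(\|\mb v^+\|^2+\delta^2W^2\big)
\le\tfrac12\Pi_++\ee^\beta(\delta W)^{\alpha-1}\kappa^2\delta^2W^2.
\end{equation}

\emph{Step 3: the remainder.}
If $y_qr_q<0$, then $z_qw_q<0$. By \eqref{eq:between}, this forces $|z_q|\le s+|g_q|\le2\delta W$. Hence
\begin{equation}\label{eq:step3}
-\mb y^T\mb r\le\ee^\beta(2\delta W)^{\alpha-1}\sum_q(s+|g_q|)|g_q|\le\ee^\beta(2\delta W)^{\alpha-1}(\kappa+\delta)\delta W^2.
\end{equation}

Since $\delta H\le1$, we have $\kappa^2\delta+\kappa+\delta\le H$. The last terms of \eqref{eq:step2} and \eqref{eq:step3} therefore add up to at most
\[
\ee^\beta(2\delta)^{\alpha-1}\delta HW^{\alpha+1}
=4\delta\ee^\beta H^{\alpha+2}(2\delta\sqrt Q)^{\alpha-1}\cdot c_0W^{\alpha+1}\le c_0W^{\alpha+1},
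\]
by the second inequality of \eqref{eq:cond}. Together with \eqref{eq:step1}, this gives $\mb y^T\mb w\ge\frac12\Pi_+-c_0W^{\alpha+1}\ge c_0W^{\alpha+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:unique}}\label{ap:unique}
\subsubsection*{Uniqueness}
Let $\mb p,\tilde{\mb p}$ be equilibria with water levels $\bs\mu,\tilde{\bs\mu}$. They use the same budgets, so $\sum_k(\mb p(k)-\tilde{\mb p}(k))=\mb0$. Summing Lemma~\ref{le:key} over the bins gives $0\ge c_0\sum_k\|\mb p(k)-\tilde{\mb p}(k)\|^{\alpha+1}$, so $\mb p=\tilde{\mb p}$. Call the RE $\mb p^*$, and fix water levels $\bs\mu^*$ for it.

\subsubsection*{Fixed water levels}
Fix $k$ and $\bs\mu$. By Lemma~\ref{le:split}, the first two lines of Algorithm~\ref{al:level} define the map $(\mb x,t)\mapsto(\mb x',t')$ of $\R_+^Q\times\R$ into itself given by
\[
x_q'=\big[\mu_q-\sigma_q^2(k)-\theta_q(\epsilon t+[\mb h_k(\mb x)]_q)\big]_0^{p_q^{\max}(k)},\qquad t'=\frac{\kappa t+\|\mb x'\|}{1+\kappa}.
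\]
Use $\Delta$ for differences arising from two inputs. Then $\Delta\mb x'=-\mb B(\epsilon\Delta t\,\mb1+\Delta\mb h_k)$, where $\mb B$ is diagonal with entries in $[0,1]$. By \eqref{eq:u},
\[
(1+\kappa)\Delta t'=(\kappa-\epsilon\,\mb u^T\mb B\mb1)\Delta t-\mb u^T\mb B\Delta\mb h_k,\qquad0\le\epsilon\,\mb u^T\mb B\mb1\le\kappa.
\]
Measure distance by $d=\kappa|\Delta t|+\delta\|\Delta\mb x\|$. Then $\|\Delta\mb x'\|\le d$ and $|\Delta t'|\le d/(1+\kappa)$. The map is thus a contraction with modulus $\vartheta=\kappa/(1+\kappa)+\delta$, which is less than $1$ because $\delta(2+2\kappa)\le1$.

Its fixed point is $(\mb X_k(\bs\mu),\|\mb X_k(\bs\mu)\|)$, where $\mb X_k(\bs\mu)$ is the unique solution of \eqref{eq:RE} in bin $k$. The map is Lipschitz in $\bs\mu$, uniformly in $(\mb x,t)$, so its fixed point is Lipschitz in $\bs\mu$. Also, $\mb X_k(\bs\mu^*)=\mb p^*(k)$.

\subsubsection*{Moving water levels}
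Constants in $O(\cdot)$ may depend on the game but not on $n$. The masks are finite, so $\bs\mu^{(n+1)}-\bs\mu^{(n)}=O(\gamma_n)$. Let $\ell_n$ be the sum over $k$ of the distances from $(\mb p^{(n)}(k),t^{(n)}(k))$ to the fixed point for $\bs\mu^{(n)}$. Then $\ell_{n+1}\le\vartheta\ell_n+O(\gamma_n)$. Hence $\sum\ell_n^2<\infty$ and
\begin{equation}\label{eq:sum}
\sum_n\gamma_n(\ell_n+\gamma_n)<\infty.
\end{equation}
Put $\mb z^{(n)}=\bs\Theta^{-1}(\bs\mu^{(n)}-\bs\mu^*)$ and $f_n=\sum_k\|\mb X_k(\bs\mu^{(n)})-\mb p^*(k)\|^{\alpha+1}$. The third line of the algorithm gives
\begin{equation}\label{eq:zstep}
\mb z^{(n)}-\mb z^{(n+1)}=\gamma_n\sum_k\big(\mb X_k(\bs\mu^{(n+1)})-\mb p^*(k)\big)+O\big(\gamma_n(\ell_n+\gamma_n)\big).
\end{equation}
Consider the norm
\[
V(\mb z)=\max_\pi\Big(\sum_j\omega_j|z_{\pi(j)}|^{\alpha+1}\Big)^{1/(\alpha+1)}.
\]
By the rearrangement inequality, the permutation used in \eqref{eq:y} attains the maximum. Hence, for $\mb z\ne\mb0$, the vector $\mb y(\mb z)/V(\mb z)^\alpha$ is a subgradient of $V$ at $\mb z$. Its entries are bounded in absolute value by $\ee^\beta$. Apply the subgradient inequality at $\mb z^{(n+1)}$, and use \eqref{eq:zstep} and Lemma~\ref{le:key}:
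\[
V(\mb z^{(n)})\ge V(\mb z^{(n+1)})+\frac{c_0\gamma_nf_{n+1}}{V(\mb z^{(n+1)})^\alpha}-O\big(\gamma_n(\ell_n+\gamma_n)\big).
\]
If $\mb z^{(n+1)}=\mb0$, then $f_{n+1}=0$, and the inequality holds with the fraction read as zero.

By \eqref{eq:sum}, the sequence $V(\mb z^{(n)})$ is bounded, and consequently $\sum\gamma_nf_{n+1}<\infty$. Since $f_{n+1}-f_n=O(\gamma_n)$, the differences $f_{n+1}^2-f_n^2=O(\gamma_nf_{n+1}+\gamma_n^2)$ are absolutely summable. So $f_n$ converges, and its limit is zero because $\sum\gamma_n=\infty$. As $\ell_n\to0$, we conclude that $\mb p^{(n)}\to\mb p^*$. \qed

\subsection{Constructing Games with Two Equilibria}\label{ap:realize}
Fix a common bound $\epsilon>0$ and $\eta\ge0$. A \emph{pattern} consists of the following data:
\begin{itemize}
\item a set $U\subseteq\Omega$ of at least two users;
\item a nonnegative matrix $\mb F$ on $U$, with zero diagonal and $\|\mb F\|\le\eta$;
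\item an invertible matrix $\mb M$ that is a limit of Jacobians, at positive points of $\R^U$, of the map $G_q(\mb x)=x_q+[\mb F\mb x]_q+\epsilon\|\mb x_{-q}\|$, $q\in U$.
\end{itemize}
The \emph{response} of the pattern to $\mb z\in\R^Q$ is $\mb M^{-1}\mb z_U$, extended by zeros outside $U$.

\begin{lemma}\label{le:realize}
Let $\mb z\ne\mb0$ have support $A$. Suppose that finitely many patterns with $U_i\subseteq A$ have responses $\mb w^i$, and that for some $c_i>0$,
\begin{equation}\label{eq:reverse}
z_q\sum_ic_iw_q^i<0\qquad\text{for all }q\in A.
\end{equation}
Then some game with $Q$ users, common bound $\epsilon$, $\max_k\|\mb F(k)\|\le\eta$ and slack masks has two equilibria.
\end{lemma}
\begin{proof}
The inequalities \eqref{eq:reverse} are strict. We may therefore assume that $\mb M_i$ is the Jacobian of $\mb G^i$ at a positive point $\mb x^i$, and that the $c_i$ are rational. After scaling, the $c_i$ are integers.

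By the inverse function theorem, for small $t>0$ there are positive points $\tilde{\mb x}^i$ with
\[
\mb G^i(\tilde{\mb x}^i)=\mb G^i(\mb x^i)+t\mb z_{U_i},\qquad\tilde{\mb x}^i-\mb x^i=t\mb M_i^{-1}\mb z_{U_i}+o(t).
\]
Extend these points by zeros. Fix $t$ so small that $\mb d=\sum_ic_i(\tilde{\mb x}^i-\mb x^i)$ satisfies $z_qd_q<0$ on $A$. Choose $\mu$ larger than all $G_q^i(\mb x^i)$ and all $t|z_q|$. The two sets of water levels will be $\mu_q=\mu$ and $\tilde\mu_q=\mu+tz_q$; all of them lie in $(0,2\mu)$.

We build the game from three kinds of bins. Unspecified nominal gains are zero. Unspecified noise levels are $2\mu$, which excludes the user from the bin at both water levels.
\begin{enumerate}
\item For pattern $i$, take $c_i$ bins with its nominal gains, and with noise level $\mu-G_q^i(\mb x^i)$ for $q\in U_i$. The vectors $\mb x^i$ and $\tilde{\mb x}^i$ solve \eqref{eq:RE} there for $\bs\mu$ and $\tilde{\bs\mu}$ respectively.
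\item For $q\in A$, choose an integer $n_q\ge|d_q|/(t|z_q|)$. Give user $q$ that many private bins, with noise level $\max\{\mu_q,\tilde\mu_q\}-|d_q|/n_q$. This level is at least $\min\{\mu_q,\tilde\mu_q\}>0$. The user places total power $|d_q|$ in these bins at its higher water level, and none at its lower one. Passing from $\bs\mu$ to $\tilde{\bs\mu}$ thus changes its power there by $|d_q|\sgn z_q=-d_q$.
\item For $q\notin A$, take one private bin with noise level $\mu/2$.
\end{enumerate}
Every user has the same positive total power in the two resulting profiles. Take this total as its budget, and choose all masks larger than the budgets. Both profiles are then feasible and satisfy \eqref{eq:RE}. They differ because $\mb d\ne\mb0$.
\end{proof}

We use two families of patterns.

\subsubsection*{Stars}
Let $U$ consist of a centre and $n\ge1$ leaves. Give the centre power $1$ and each leaf power $\tau$, and let $\tau\downarrow0$. Let the nominal gain from each leaf to the centre be $\eta/\sqrt n$. Let the gain from the centre to each leaf be $\eta'/\sqrt n$, where $\eta'\in\{0,\eta\}$, and let all other gains vanish. Then $\|\mb F\|=\eta$. Since $\partial_r\|\mb x_{-q}\|=x_r/\|\mb x_{-q}\|$ for $r\ne q$, the limiting Jacobian is
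\begin{equation}\label{eq:star}
\mb M=\begin{bmatrix}1&(a_1/n)\mb1^T\\a_2\mb1&\mb I\end{bmatrix},\qquad a_1=(\epsilon+\eta)\sqrt n,\quad a_2=\epsilon+\frac{\eta'}{\sqrt n}.
\end{equation}
It is invertible when $a_1a_2\ne1$. If $\mb z$ equals $1$ at the centre and $\zeta$ at all leaves, the response is
\begin{equation}\label{eq:starresp}
w_{\rm centre}=\frac{1-a_1\zeta}{1-a_1a_2},\qquad w_{\rm leaf}=\frac{\zeta-a_2}{1-a_1a_2}.
\end{equation}

\subsubsection*{Pairs of groups}
Let $\epsilon<1$, and let $U$ consist of two disjoint groups of $m\ge2$ users, with $\mb F=\mb0$. Give the users of the first group power $1$ and those of the second power $\tau\downarrow0$. The limiting Jacobian is
\[
\mb M=\begin{bmatrix}\mb I+\frac{\epsilon}{\sqrt{m-1}}(\mb1\mb1^T-\mb I)&\mb0\\[1mm]\frac{\epsilon}{\sqrt m}\mb1\mb1^T&\mb I\end{bmatrix}.
\]
It is invertible, since its first diagonal block is positive definite. If $\mb z$ equals $\zeta_1$ on the first group and $\zeta_2$ on the second, the response is
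\begin{equation}\label{eq:pairresp}
w_{\rm first}=\frac{\zeta_1}{1+\epsilon\sqrt{m-1}},\qquad w_{\rm second}=\zeta_2-\epsilon\sqrt m\,w_{\rm first}.
\end{equation}

\begin{Remark}\label{re:nonmono}
Stars also give the monotonicity barrier stated in Section~\ref{sec:RE}. Let $\eta=0$ and let $c_1,\dots,c_Q>0$ be any weights. In \eqref{eq:star}, take $n=Q-1$ and a user of least weight as the centre. Let $\mb w$ equal $1$ at the centre and $-\epsilon/2$ at the leaves. Then
\[
\mb w^T\Diag(c_1,\dots,c_Q)\mb M\mb w\le\big(1-(Q-1)\epsilon^2/4\big)\min_qc_q.
\]
This is negative for $\epsilon>2/\sqrt{Q-1}$, and the quadratic form stays negative for the Jacobians close to $\mb M$.
\end{Remark}

\subsection{Proof of Theorem~\ref{th:threshold}}\label{ap:threshold}
Here $\bs\Theta=\mb I$. We use $\xi=\ee^{1-\Lambda}$ and $\xi\sqrt Q\ge1$ throughout.

\subsubsection*{Lower bound}
Suppose first that $\Lambda<70$. Then $\Psi<600$, so $\kappa\le(1-\eta)\Psi/600$ implies $\|\bs\epsilon\|=\kappa<1-\eta$. Proposition~\ref{pr:mono} gives uniqueness. It also covers $\epsilon=0$ for every $\Lambda$.

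Now let $\Lambda\ge70$ and $0<\kappa\le\Psi/46$. Choose
\[
\alpha=1+\frac{\Lambda}{16D},\qquad\beta=\frac\Lambda4.
\]
Then $\alpha^2\beta\ge\Psi^2/1024\ge2\kappa^2$. From $\kappa\le\Lambda^{3/2}$ we get
\[
\delta\le3\Lambda^{3/2}\xi,\qquad H=2+2\kappa\le4\Lambda^{3/2},\qquad H(1+2\delta\sqrt Q)\le28\Lambda^3\xi\sqrt Q\le\ee^{4D}.
\]
The left side of the second inequality in \eqref{eq:cond} is therefore at most
\[
4\delta H^3\,\ee^{\beta}\,\ee^{4D(\alpha-1)}\le768\,\Lambda^6\,\ee^{1-\Lambda/2}.
\]
This is less than $1$ at $\Lambda=70$ and decreases afterwards. So Theorem~\ref{th:unique} applies. This proves the lower bound and the claim about Algorithm~\ref{al:level}.

\subsubsection*{Upper bound for bounded $\Lambda$}
Take a single star with $n=Q-1$, $\eta'=\eta$ and $\zeta=-1$. Suppose that
\[
a_1a_2=(\epsilon+\eta)\big(\epsilon\sqrt{Q-1}+\eta\big)>1.
\]
Then \eqref{eq:starresp} is negative at the centre and positive at the leaves, so Lemma~\ref{le:realize} applies. The displayed inequality holds if $\epsilon>1-\eta$. It also holds if $\eta>0$ and $\epsilon\sqrt{Q-1}>(1-\eta^2)/\eta$. Using the first case when $\xi=Q^{-1/2}$ and the second when $\xi=\eta$, we obtain
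\[
\epsilon^*(Q,\eta)\le\frac{3(1-\eta)}{\xi\sqrt Q}=3\ee^{\Lambda-1}\,\frac{1-\eta}{\sqrt Q}.
\]
Since $\Psi\ge1$, this proves the upper bound when $\Lambda$ is below any fixed absolute constant.

\subsubsection*{Upper bound for large $\Lambda$}
Assume from now on that $\Lambda$ exceeds a sufficiently large absolute constant. Then $\eta\le1/2$, and $Q\ge\ee^{2\Lambda-2}$. Put
\[
L=\lceil6\Lambda\rceil,\quad m=\Big\lfloor\frac{Q}{L+1}\Big\rfloor,\quad b=140\max\Big\{1,\frac\Lambda D\Big\},\quad
\epsilon=\frac b{\sqrt m},\quad\nu=\frac{b-2}{b+1},\quad\delta_0=\epsilon+\eta.
\]
Then $L\le7\Lambda$, $m\ge Q/(7\Lambda)\ge2$ and $\nu\ge3/4$. Moreover,
\begin{equation}\label{eq:epsrange}
Q^{-1/2}\le\epsilon\le371\,\Psi/\sqrt Q.
\end{equation}
It therefore suffices to find two equilibria for this $\epsilon$. We first check that
\begin{equation}\label{eq:twofacts}
b\,\delta_0<1\qquad\text{and}\qquad\delta_0\sqrt m\ge2\nu^{-L}.
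\end{equation}

By \eqref{eq:epsrange}, $\xi\le\delta_0\le372\Lambda^{3/2}\ee^{1-\Lambda}$. Since $b\le140\Lambda$, the first inequality holds for large $\Lambda$. In particular, $\epsilon\le\delta_0<1$.

For the second, note that $\delta_0\sqrt m=b+\eta\sqrt m$ and $\ee^{D-1}=\Lambda\xi\sqrt Q$. If $\xi\sqrt Q\ge\Lambda$, then $\xi=\eta$ and
\[
\eta\sqrt m\ge\frac{\xi\sqrt Q}{\sqrt{7\Lambda}}\ge\frac{(\Lambda\xi\sqrt Q)^{1/4}}{\sqrt7}.
\]
Otherwise $D\le1+2\ln\Lambda$, so $b\ge\sqrt\Lambda\ge(\Lambda\xi\sqrt Q)^{1/4}$. In both cases $\delta_0\sqrt m\ge\ee^{(D-1)/4}/\sqrt7$. This is at least $2\ee^{D/5}$ for large $\Lambda$, because $D\ge1+\ln\Lambda$. On the other hand,
\[
\nu^{-L}\le\exp\frac{3L}{b-2}\le\exp\frac{28\Lambda}{b}\le\ee^{D/5}.
\]
This proves \eqref{eq:twofacts}.

Choose disjoint groups $\Omega_0,\dots,\Omega_L$ of $m$ users each. Let $\mb z$ equal $\nu^j$ on $\Omega_j$ and zero elsewhere. We combine two sets of patterns.

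\emph{The chain.} For $j=0,\dots,L-1$, use the pair of groups $(\Omega_j,\Omega_{j+1})$. In \eqref{eq:pairresp} we have $w_{\rm first}>\nu^j/(1+b)$, and so
\[
w_{\rm second}<\big(\nu(1+b)-b\big)w_{\rm first}=-2w_{\rm first}.
\]
Weight this pattern so that it contributes $2^{j-1}$ to each user of $\Omega_j$. It then contributes less than $-2^j$ to each user of $\Omega_{j+1}$. In total, the chain contributes $1/2$ on $\Omega_0$, a negative amount on each of $\Omega_1,\dots,\Omega_{L-1}$, and less than $-2^{L-1}$ on $\Omega_L$.

\emph{Closing the cycle.} Let $n=\lceil4\nu^{-2L}/\delta_0^2\rceil$. By \eqref{eq:twofacts}, $n\le m$. Since $\xi\le\delta_0<1$, we also have $n\le5\nu^{-2L}/\xi^2$.

Number the users of $\Omega_0$ and of $\Omega_L$ modulo $m$. For each $i$, take a star with $\eta'=0$ whose centre is user $i$ of $\Omega_0$ and whose leaves are users $i+1,\dots,i+n$ of $\Omega_L$. For these stars,
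\[
\zeta=\nu^L,\qquad a_1\zeta=\delta_0\sqrt n\,\nu^L\ge2,\qquad a_1a_2=\epsilon\delta_0\sqrt n\le b\delta_0<1.
\]
Give each star the weight $1-a_1a_2>0$. By \eqref{eq:starresp}, it contributes at most $-1$ to its centre and at most $\nu^L$ to each leaf. Every user of $\Omega_L$ is a leaf of exactly $n$ stars, and so receives at most
\[
n\nu^L\le5\nu^{-L}\ee^{2\Lambda-2}<2^{L-1}.
\]
The last step uses $(2\nu)^L\ge(3/2)^{6\Lambda}\ge\ee^{2.4\Lambda}>10\,\ee^{2\Lambda-2}$.

The chain and the stars together thus contribute a strictly negative amount to every user in $\Omega_0\cup\dots\cup\Omega_L$, where $\mb z$ is positive. Lemma~\ref{le:realize} yields a game with two equilibria. With \eqref{eq:epsrange} and $1-\eta\ge1/2$, this completes the proof. \qed

\end{document}
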